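# Whom Latents Reach and Whom They Follow: Exact Identification of Recursive Structural Roles

Claude

*Autonomous unpublished manuscript*

## Abstract

The structural role of a latent factor records the observation groups that express it and whether it has delayed parents and children. It does not say who those parents and children are. We ask how much of this relational information the observations determine. We define *recursive roles* by three rules on sets of latents, with a fourth rule for independent noise. Under span conditions of the kind used for structural roles, every set generated by the rules is identified as a block. For general noise, the rules are complete for every model satisfying these conditions, and the delayed graph is identified exactly up to a closure computable in polynomial time. For independent noise, the rules characterize the parent and child queries that are identifiable across all graphs. The answer is asymmetric in time: the groups that a latent will reach and the lifetime of its influence are identifiable, while its age is not. Two observation groups can suffice to identify arbitrarily many latents individually.

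## 1 Introduction

A hidden factor is understood partly through the other factors with which it interacts. Suppose that a Manager voices two ideas in a meeting, both prompted by earlier discussion and both taken up afterwards. One leads to a proposal by the Engineer, and the other is dropped after a single reply. Li, Zhang, and Zheng (2026) introduced the *structural role* of a latent: its group pattern $\mathbb A$, its incoming indicator $\mathbb B$, and its outgoing indicator $\mathbb C$. They identified these attributes under one permutation. The two ideas have the same structural role, although their consequences differ. This suggests a question:

> *Can we identify who influences whom, and exactly how far?*

Social network analysis defines roles recursively: two actors share a role when they have ties to actors with the same roles (White and Reitz, 1983). The signature $(\mathbb A,\mathbb B,\mathbb C)$ is the beginning of such a recursion. Existing identification results do not continue it. Multi-view results combine the blocks seen by different groups (Yao et al., 2024), which distinguishes fewer than $2^K$ classes with $K$ groups. Temporal results recover individual latents from higher-order variability or edge sparsity (Yao et al., 2022; Lachapelle et al., 2026; Yamada et al., 2026). They do not determine what follows from the cross-Hessian conditions used for roles.

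The difficulty is that the obvious recursion is false. Even when a latent is individually identified, the number of its children need not be (Proposition 5.1). An identified block can be *held fixed* without knowing the remaining coordinates, whereas varying it alone requires knowing them. The observations therefore reveal the parents and children of the block's *complement*. We show that iterating this operation, together with unions and intersections, gives everything that is identifiable under general noise.

**Conceptually,** we introduce recursive roles and the role closure of a delayed graph. **Theoretically,** we prove that they are identified and give converses for general and independent noise. **Algorithmically,** we compute them in polynomial time and relate them to regular equivalence in networks.

## 2 Preliminaries

**Data-generating process.** Write $[n]=\{1,\dots,n\}$. Smooth means $C^\infty$. The latents $Z_1,\dots,Z_T\in\mathbb R^N$ form a Markov chain with positive smooth initial and transition densities. We observe
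$$X_t=(X_t^{(1)},\dots,X_t^{(K)})=g_t(Z_t),$$
where $g_t$ is a smooth embedding. A model $\mathcal G$ has *independent noise* if every transition density is a product of smooth densities $\prod_jp(z_{t+1,j}\mid z_t)$. This is the main setting of Li, Zhang, and Zheng (2026). *General noise* imposes no factorization.

Let
$$M_t(z_{t+1},z_t)=\nabla_{z_{t+1}}\nabla_{z_t}^{\top}\log p(z_{t+1}\mid z_t).$$
We draw an edge $(t,i)\to(t+1,j)$ when $[M_t]_{j,i}\not\equiv0$, taking their faithfulness condition as the definition. Latent $(t,i)$ *belongs to group $k$* when $\partial g_t^{(k)}/\partial z_i\not\equiv0$, and $\mathcal S_{t,k}^{\mathbb A}$ is the set of such $i$. A *structure* $\Gamma$ consists of edges and group memberships, with every latent in at least one group. Latents with a parent are *receivers*, and the others are *sources*.

For a set $U$ of latents at one time, $\mathrm{Pa}(U)$ and $\mathrm{Ch}(U)$ are its parents and children. The subspace spanned by $\{e_i:i\in S\}$ is denoted by $\mathbb R_S$.

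Two models of the same dimension are *equivalent* if they give the same law of $X_{1:T}$ and $g_t,\widehat g_t$ have the same image for all $t$. Then $\kappa_t=g_t^{-1}\circ\widehat g_t$ is a diffeomorphism, with Jacobian $D_t$. The chain rule and the change of variables formula give
$$J_{\widehat g_t}=J_{g_t}D_t,\qquad \widehat M_t=D_{t+1}^{\top}M_tD_t. \tag{1}$$

**Definition 2.1 (Matched blocks).** A set $S$ *matches* $\widehat S$ at time $t$ if $z_{t,S}=f(\widehat z_{t,\widehat S})$ for a diffeomorphism $f$, whenever $z_t=\kappa_t(\widehat z_t)$. A permutation $\sigma_t$ is *supported* if, at some point, $(D_t)_{i,\sigma_t(i)}\ne0$ for all $i$.

**Recursive roles.** A *query* $\varphi$ is an expression built from $\emptyset,\mathbb A_1,\dots,\mathbb A_K$ using complement, $\cap$, $\cup$, $\mathrm{Pa}$, and $\mathrm{Ch}$. In a structure it defines a set $\mathcal S_t^\varphi\subseteq[N]$ at each time. The symbol $\mathbb A_k$ has value $\mathcal S_{t,k}^{\mathbb A}$, and
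$$\mathcal S_t^{\mathrm{Pa}(\varphi)}=\mathrm{Pa}(\mathcal S_{t+1}^\varphi),\qquad \mathcal S_t^{\mathrm{Ch}(\varphi)}=\mathrm{Ch}(\mathcal S_{t-1}^\varphi).$$
There are no latents outside times $1,\dots,T$. The incoming and outgoing roles are $\mathbb B=\mathrm{Ch}(\emptyset^c)$ and $\mathbb C=\mathrm{Pa}(\emptyset^c)$.

**Definition 2.2 (Admissible queries).** The *general calculus* consists of three rules:

- **R1.** The queries $\emptyset,\emptyset^c,\mathbb A_1,\dots,\mathbb A_K$ are admissible.
- **R2.** If $\varphi,\psi$ are admissible, so are $\varphi\cap\psi$ and $\varphi\cup\psi$.
- **R3.** If $\varphi$ is admissible, so are $\mathrm{Pa}(\varphi^c)$ and $\mathrm{Ch}(\varphi^c)$.

The *independent calculus* adds:

- **R4.** If $\varphi$ is admissible, so is $\mathbb B\setminus\varphi$.

The values of admissible queries are *admissible sets*. The remaining definitions are relative to the chosen calculus.

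**Definition 2.3 (Role order and closure).** For latents at the same time, write $i\preceq a$ if every admissible set containing $i$ contains $a$. The equivalence classes of this preorder are the *recursive classes*. The *role closure* $\overline\Gamma$ has the groups of $\Gamma$, and has an edge $i\to j$ exactly when $\Gamma$ has an edge $i_0\to j_0$ with $i_0\preceq i$ and $j_0\preceq j$.

Write ${\uparrow}i=\{a:i\preceq a\}$ and ${\downarrow}i=\{a:a\preceq i\}$. By R1 and R2, the admissible sets are exactly the upward closed sets, or *up-sets*. Their complements are the *down-sets*.

**Definition 2.4 (Spanning models).** A model is *spanning* if:

i. For each $t,k$, the rows of $J_{g_t^{(k)}}$ span $\mathbb R_{\mathcal S_{t,k}^{\mathbb A}}$ at a dense set of points.

ii. For each down-set $U$ at time $t+1$ and each $z_t$, the rows of $M_t$ indexed by $U$ span $\mathbb R_{\mathrm{Pa}(U)}$ as $z_{t+1}$ varies.

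iii. For each down-set $U$ at time $t$ and each $z_{t+1}$, the columns of $M_t$ indexed by $U$ span $\mathbb R_{\mathrm{Ch}(U)}$ as $z_t$ varies.

A model is *edge-spanning* if (i) holds and, with either argument fixed at any value, the values of $M_t$ span all matrices supported on the edges.

Edge-spanning implies spanning for both calculi, and its temporal conditions are those of Li, Zhang, and Zheng (2026). Condition (i) strengthens their condition at a single point. The two agree when $g_t$ is analytic.

Finally, list the admissible queries as $\varphi_1,\varphi_2,\dots$, each after those from which it is derived, and define
$$\Omega(\Gamma)=\sum_{n\ge1}(NT+2)^{-n}\sum_{t=1}^T|\mathcal S_t^{\varphi_n}|.$$

## 3 Identifiability Theory

Theorem 3.1 identifies all recursive roles. Theorem 3.2 gives the converse for general noise, and Theorems 3.4 and 3.5 give converses for independent noise. The proofs are in Appendix A.

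### 3.1 Identifying recursive roles

**Theorem 3.1 (Identifiability of recursive roles).** *Let $\mathcal G$ and $\widehat{\mathcal G}$ be equivalent. Use the general calculus, or the independent calculus if both models have independent noise. Suppose that:*

*i. $\mathcal G$ is spanning.*

*ii. Either $\widehat{\mathcal G}$ is spanning or $\Omega(\widehat\Gamma)\le\Omega(\Gamma)$.*

*Then $\mathcal S_t^\varphi$ matches $\widehat{\mathcal S}_t^\varphi$ for every admissible $\varphi$ and every $t$. Supported permutations exist. Any choice of them satisfies $\sigma_t(\mathcal S_t^\varphi)=\widehat{\mathcal S}_t^\varphi$ for all admissible $\varphi$ and defines an isomorphism of the role closures.*

Assumption (ii) offers two routes. Within the class of spanning models, no sparsity is needed. For an unrestricted learned model, one inequality extends minimality from $\mathbb A,\mathbb B,\mathbb C$ to the recursive roles. Every minimizer of $\Omega$ among the equivalent models of the given noise class satisfies it.

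### 3.2 Completeness under general noise

**Theorem 3.2 (Completeness of the general calculus).** *Every spanning model $\mathcal G$, with structure $\Gamma$, is equivalent to a spanning model $\widehat{\mathcal G}$ with structure $\overline\Gamma$ such that no inadmissible set of $\mathcal G$ matches any set. If $\mathcal G$ is edge-spanning, $\widehat{\mathcal G}$ can be chosen edge-spanning.*

This converse holds for each mechanism separately. All admissible sets have the same size in the two models, so role minimality cannot choose between them.

**Corollary 3.3 (Exact identification).** *Consider the class of spanning models with general noise, or the class of edge-spanning ones.*

*(a) A set of latents matches some set in every equivalent model of the class if and only if it is admissible. In particular, latent $i$ is individually identifiable if and only if ${\uparrow}i=\{i\}$.*

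*(b) A property of structures, invariant under relabeling at each time, agrees on all equivalent pairs if and only if it has the same value on $\Gamma$ and $\overline\Gamma$ for every $\Gamma$.*

### 3.3 Completeness under independent noise

We now use the independent calculus. Call a structure *thick* if every recursive class of sources has at least two members and, for every recursive class $R$ of receivers, some injection $\mathrm{Pa}(R)\to R$ sends each latent to one of its children.

**Theorem 3.4 (Completeness on thick structures).** *For every thick $\Gamma$, there are equivalent spanning models with independent additive Gaussian noise and structures $\Gamma$ and $\overline\Gamma$, such that no inadmissible set of the first matches any set.*

Every structure can be made thick by duplicating latents and adding isolated ones. Queries cannot detect either operation, which leads to a characterization over all graphs.

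**Theorem 3.5 (Identifiable queries).** *Fix $K,T,t$ and any query $\psi$. Consider all equivalent pairs of spanning models with independent noise, in all dimensions.*

*(a) $\mathcal S_t^\psi$ always matches $\widehat{\mathcal S}_t^\psi$ if and only if $\mathcal S_t^\psi$ is admissible in every structure.*

*(b) Some supported permutation always maps $\mathcal S_t^\psi$ onto $\widehat{\mathcal S}_t^\psi$ if and only if $\mathcal S_t^\psi$ is a union of recursive classes in every structure.*

Part (a) concerns the values of the latents selected by a query, and part (b) concerns their labels. Define the *lifetime* of a latent as the length of the longest directed path starting there, and its *age* as the length of the longest directed path ending there.

**Corollary 3.6 (Future and past).** *Under the conditions of Theorem 3.1 for the independent calculus:*

*(a) The receivers with any given signature $(\mathbb A,\mathbb B,\mathbb C)$ form a matched block.*

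*(b) The same sequences of signatures occur along directed paths from $(t,i)$ in $\Gamma$ and from $(t,\sigma_t(i))$ in $\widehat\Gamma$. Thus lifetimes, and the groups reached after each number of steps, are preserved.*

*(c) Ages need not be preserved by any supported permutation when $t\ge3$.*

**Discussion.** Under independent noise, completeness is claimed for thick structures and for queries across all structures. It fails for some individual structures, because small classes can be rigid. For example, take $N=2$, no edges, and groups $\{2\}$ and $\{1,2\}$. At time 2, Theorem 3.1 gives $z_2=f(\widehat z_2)$ and $z_1=F(\widehat z_1,\widehat z_2)$ after relabeling. Independence makes $F(\cdot,\widehat z_2)$ a monotone transport, of fixed orientation, between two fixed laws. It is therefore independent of $\widehat z_2$, and the inadmissible set $\{1\}$ is identified. We do not classify such effects of class size. By Theorem 3.2, none occur under general noise.

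## 4 RoleRefine: Computation of Recursive Roles

Although there are infinitely many queries, the role order has a local description.

**Proposition 4.1 (Fixed-point characterization).** *The role order is the largest family of relations, one at each time, for which $i\preceq a$ implies:*

1. *Every group containing $i$ contains $a$.*
2. *For each child $j$ of $i$, some child $b$ of $a$ satisfies $b\preceq j$.*
3. *For each parent $j$ of $i$, some parent $b$ of $a$ satisfies $b\preceq j$.*
4. *In the independent calculus, if $i$ is a receiver, then $a\preceq i$.*

RoleRefine starts with all pairs of latents at the same time and repeatedly deletes a pair that violates one of these conditions. It never deletes a pair of the role order, so it ends at that order after at most $TN^2$ deletions. Its running time is polynomial in $T,N,K$. Applied to a fitted structure satisfying Theorem 3.1, it returns identified blocks and the true role closure up to relabeling.

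An equivalence relation on a directed graph is *regular* if equivalent nodes have parents in the same classes and children in the same classes.

**Corollary 4.2 (Time-homogeneous structures).** *Suppose the groups and edges do not depend on time, and every node of the resulting graph on $[N]$ has a parent. In the independent calculus, for $N<t\le T-N+1$, the recursive classes are the classes of the coarsest regular equivalence that respects group patterns. Each class is admissible.*

## 5 Examples

Structural signatures distinguish at most twelve classes when $K=2$. Recursive roles have no such bound.

**A ring with general noise.** Let $N=2^m$ and $T\ge m$, with edges $i\to i+1$ modulo $N$. Divide the latents into two groups according to a cyclic de Bruijn word, in which every binary word of length $m$ occurs once. The sets that are admissible together with their complements form a Boolean algebra. Since the edges form bijections, R3 transports these sets to adjacent times. The path through a latent reads at least $m$ consecutive letters, which determine that latent. Hence every latent and every edge is identified, using two groups and $\log_2N$ time points.

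**A line with independent noise.** Let $T=3$, with edges $i\to i$ for all $i$ and $i\to i+1$ for $i<N$. Group 1 contains only latent 1, and group 2 contains all latents. At times 2 and 3, R4 makes admissible sets closed under complement. Starting from $[1]$ at time 2, the identities $\mathrm{Ch}([i])=[i+1]$ and $\mathrm{Pa}([i+1])=[i+1]$ generate all initial segments at both times. Every latent at these times is identified, for arbitrary $N$.

**Why the complement is needed.** The following counterexample satisfies the full span conditions in both models.

**Proposition 5.1 (Children of an identified latent).** *There are equivalent edge-spanning models with independent noise, $N=3$, $K=T=2$, and four edges each, in which the only latent in group 1 at time 1 has two children in one model and one child in the other.*

Thus the latents influenced by what the Manager expressed cannot even be counted. By R3, the latents influenced by something the Manager did *not* express form an identified block.

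## 6 Conclusion

Structural roles extend to a recursion that can identify whole latent graphs from very few groups. Under general noise, the role closure is the exact limit of the span conditions. Independent noise adds a complement rule, which identifies the sequences of roles along outgoing paths while leaving age ambiguous. These are population results, and estimation from finite samples remains open.

## References

- S. Gao and B. Sick (2026). Visibility patterns as a source of identifiability in causal representation learning. arXiv:2612.37461.
- M. R. Henzinger, T. A. Henzinger, and P. W. Kopke (1995). Computing simulations on finite and infinite graphs. *FOCS*.
- A. Hyvärinen and P. Pajunen (1999). Nonlinear independent component analysis: Existence and uniqueness results. *Neural Networks* 12.
- N. Kurtonina and M. de Rijke (1997). Simulating without negation. *Journal of Logic and Computation* 7.
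- S. Lachapelle et al. (2026). Nonparametric partial disentanglement via mechanism sparsity. *JMLR* 27.
- Xintong Li, K. Zhang, and Y. Zheng (2026). Where latents belong and how they flow: Joint identification of structural roles. arXiv:2610.23074.
- Xiusi Li, S.-O. Kaba, and S. Ravanbakhsh (2025). On the identifiability of causal abstractions. *AISTATS*.
- Z. Li et al. (2025). On the identification of temporally causal representation with instantaneous dependence. *ICLR*; arXiv:2405.15325.
- E. Lukacs (1955). A characterization of the gamma distribution. *Annals of Mathematical Statistics* 26.
- M. Marx and M. Masuch (2003). Regular equivalence and dynamic logic. *Social Networks* 25.
- J. von Kügelgen et al. (2021). Self-supervised learning with data augmentations provably isolates content from style. *NeurIPS*.
- D. R. White and K. P. Reitz (1983). Graph and semigroup homomorphisms on networks of relations. *Social Networks* 5.
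- T. Yamada, H. Morioka, and Y. Kawahara (2026). Causal representation learning with instantaneous and lagged relations via nonstationarity. arXiv:2610.03452.
- D. Yao et al. (2024). Multi-view causal representation learning with partial observability. *ICLR*.
- W. Yao, G. Chen, and K. Zhang (2022). Temporally disentangled representation learning. *NeurIPS*.

## A Proofs

### A.1 Auxiliary lemmas

**Lemma A.1.** *$S$ matches $\widehat S$ at time $t$ if and only if $D_t^\top\mathbb R_S=\mathbb R_{\widehat S}$ everywhere. In this case $D_t\mathbb R_{\widehat S^c}=\mathbb R_{S^c}$, and every supported permutation maps $S$ onto $\widehat S$.*

*Proof.* Differentiation gives necessity. Conversely, the subspace identity gives $|S|=|\widehat S|$ and $z_S=f(\widehat z_{\widehat S})$, where $f$ is a surjective local diffeomorphism. The preimage under $\kappa_t$ of the connected set $\{z_S=c\}$ is $f^{-1}(c)\times\mathbb R^{N-|S|}$. It is connected and $f^{-1}(c)$ is discrete, so $f$ is injective.

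Taking orthogonal complements gives the second identity. Finally, $i\in S$ and $(D_t)_{i,\sigma_t(i)}\ne0$ force $\sigma_t(i)\in\widehat S$, and the two sets have equal size. ∎

**Lemma A.2.** *In either calculus:*

*(a) $i\to j$ is an edge of $\overline\Gamma$ if and only if $i\in\mathrm{Pa}({\downarrow}j)$ in $\Gamma$, if and only if $j\in\mathrm{Ch}({\downarrow}i)$ in $\Gamma$.*

*(b) Admissible queries have the same values in $\Gamma$ and $\overline\Gamma$.*

*(c) In $\overline\Gamma$, the value of every query is a union of recursive classes.*

*Proof.* By R3, $\mathrm{Pa}({\downarrow}j)$ and $\mathrm{Ch}({\downarrow}i)$ are up-sets, which gives (a). It follows that a down-set has the same parents and children in both structures. Induction on queries gives (b). Members of a class have identical groups, parents, and children in $\overline\Gamma$, which gives (c). ∎

Let $\mathfrak A_t$ be the space of matrices $D$ with $D_{i,a}=0$ unless $i\preceq a$ at time $t$. A diffeomorphism is *triangular* if its Jacobian always lies in $\mathfrak A_t$.

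**Lemma A.3.** *Let $\mathcal G$ be spanning and let each $\kappa_t$ be triangular. The equivalent model $\widehat Z_t=\kappa_t^{-1}(Z_t)$, $\widehat g_t=g_t\circ\kappa_t$ has the groups of $\Gamma$, and its edges belong to $\overline\Gamma$. If it has all edges of $\overline\Gamma$, it is spanning.*

*Proof.* An invertible $D\in\mathfrak A_t$ satisfies $D^\top\mathbb R_S=\mathbb R_S$ for up-sets and $D\mathbb R_U=\mathbb R_U$ for down-sets. By (1), the groups and condition (i) of Definition 2.4 are preserved. The entry
$$[\widehat M_t]_{j,i}=\sum_{j_0\preceq j,\ i_0\preceq i}(D_{t+1})_{j_0,j}[M_t]_{j_0,i_0}(D_t)_{i_0,i}$$
vanishes outside $\overline\Gamma$. For a down-set $U$, we have $\widehat M_t^\top\mathbb R_U=D_t^\top M_t^\top\mathbb R_U$. As $\widehat z_{t+1}$ varies, these spaces span $D_t^\top\mathbb R_{\mathrm{Pa}(U)}=\mathbb R_{\mathrm{Pa}(U)}$. Columns are treated in the same way. Lemma A.2(b) now gives conditions (ii) and (iii) for $\overline\Gamma$. ∎

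### A.2 Proof of Theorem 3.1

We use induction on $n$. Suppose the values of all queries before $\varphi_n$ match at all times. We first prove that, everywhere,
$$D_t^\top\mathbb R_{\mathcal S_t^{\varphi_n}}\subseteq\mathbb R_{\widehat{\mathcal S}_t^{\varphi_n}}. \tag{2}$$

*Rule R1.* The empty and full sets are immediate. For $\mathbb A_k$, the first identity in (1) gives (2) wherever the rows of $J_{g_t^{(k)}}$ span $\mathbb R_{\mathcal S_{t,k}^{\mathbb A}}$. These points are dense, and (2) extends by continuity.

*Rule R2.* An invertible linear map preserves sums and intersections of subspaces.

*Rule R3.* Let $\varphi_n=\mathrm{Pa}(\varphi^c)$. Its value is empty at time $T$. For $t<T$, let $U,\widehat U$ be the complements of $\mathcal S_{t+1}^\varphi,\widehat{\mathcal S}_{t+1}^\varphi$. Lemma A.1 gives $D_{t+1}\mathbb R_{\widehat U}=\mathbb R_U$, so
$$D_t^\top M_t^\top\mathbb R_U=\widehat M_t^\top\mathbb R_{\widehat U}\subseteq\mathbb R_{\widehat{\mathcal S}_t^{\varphi_n}}.$$
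Fix $z_t$, which fixes $D_t$, and vary $z_{t+1}$. Definition 2.4(ii) gives (2).

For $\mathrm{Ch}(\varphi^c)$, the value is empty at time 1. For $t>1$, take the complements at time $t-1$. Then $D_t^\top M_{t-1}\mathbb R_U=\widehat M_{t-1}\mathbb R_{\widehat U}$. Varying $z_{t-1}$ and using Definition 2.4(iii) gives (2).

*Rule R4.* Let $\varphi_n=\mathbb B\setminus\varphi$, whose value is empty at time 1. For $t>1$, put $S=\mathcal S_t^\varphi$ and $\widehat S=\widehat{\mathcal S}_t^\varphi$, with $z_{t,S}=f(\widehat z_{t,\widehat S})$. Write $q_j=\log p(z_{t,j}\mid z_{t-1})$. Changing variables in the full transition density and in its marginal on $S$ gives
$$\sum_v\widehat q_v=\sum_jq_j+\log|\det D_t|,\qquad \sum_{v\in\widehat S}\widehat q_v=\sum_{j\in S}q_j+\log|\det J_f|.$$
Subtract these identities and take cross-Hessians. The determinant terms do not depend on the past, so
$$\widehat P\widehat M_{t-1}=D_t^\top PM_{t-1}D_{t-1},$$
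where $P,\widehat P$ are the coordinate projections onto $S^c,\widehat S^c$. As the past varies, the columns on the right span $D_t^\top\mathbb R_{\mathcal S_t^{\mathbb B}\setminus S}$, by Definition 2.4(iii) with $U=[N]$. The columns on the left lie in $\mathbb R_{\widehat{\mathcal S}_t^{\mathbb B}\setminus\widehat S}$. This proves (2).

*Equality.* By (2), $|\mathcal S_t^{\varphi_n}|\le|\widehat{\mathcal S}_t^{\varphi_n}|$ for all $t$. If $\widehat{\mathcal G}$ is spanning, exchanging the models gives the reverse inequality. Otherwise, put $w=(NT+2)^{-1}$. A strict inequality at any time would imply
$$\Omega(\widehat\Gamma)-\Omega(\Gamma)\ge w^n-NT\sum_{m>n}w^m=\frac{w^n}{NT+1}>0,$$
contrary to the assumption. Thus (2) is an equality, and Lemma A.1 completes the induction.

Supported permutations exist by the Leibniz formula for $\det D_t\ne0$. By Lemma A.1, they preserve the value of every admissible query. They therefore preserve the groups, the role order, and the sets $\mathrm{Pa}({\downarrow}j)$. By Lemma A.2(a), they form an isomorphism of the closures. ∎

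### A.3 Proofs of Theorem 3.2 and Corollary 3.3

We choose triangular maps for which every entry permitted by $\mathfrak A_t$ is nonzero somewhere. If $S$ then matches $\widehat S$, the set $\widehat S$ contains ${\uparrow}i$ for all $i\in S$. Since $|\widehat S|=|S|$, the set $S$ is an up-set. It remains to obtain the required structure and span conditions.

**Spanning models.** Take $\kappa_t(x)=D_tx$ with $D_t\in\mathfrak A_t$. For each edge $i\to j$ of $\overline\Gamma$, choose $i_0\preceq i$, $j_0\preceq j$, and a pair of true states at which $[M_t]_{j_0,i_0}\ne0$. At that pair, $[D_{t+1}^\top M_tD_t]_{j,i}$ is a nonzero polynomial in the permitted entries of $D_t,D_{t+1}$. Choose the matrices so that these finitely many polynomials, the determinants, and all permitted entries are nonzero. Lemma A.3 finishes this case.

**Edge-spanning models.** Fix $t$. Let $\mathcal F$ be the Fréchet space of bounded smooth maps $f:\mathbb R^N\to\mathbb R^N$ with each derivative bounded and with $f_i$ depending only on $x_{{\uparrow}i}$. Its open subset
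$$\mathcal O=\{f:\sup_x\|J_f(x)\|<1\}$$
is a Baire space. For $f\in\mathcal O$, the contraction principle shows that $\kappa=\mathrm{id}+f$ is a triangular diffeomorphism.

*Step 1: prescribing Jacobians.* Suppose any two of the points $y^1,\dots,y^m$ differ in every coordinate. Choose smooth compactly supported functions $\chi_{l,i}$ equal to 1 near $y_i^l$ and to 0 near $y_i^{l'}$ for $l'\ne l$. Given $A_1,\dots,A_m\in\mathfrak A_t$, set
$$\widetilde f_i(x)=f_i(x)+\sum_l\chi_{l,i}(x_i)\sum_{a\succeq i}\big(A_l-J_\kappa(y^l)\big)_{i,a}\sin(x_a-y_a^l). \tag{3}$$
Then $\widetilde f\in\mathcal F$, $\widetilde\kappa(y^l)=\kappa(y^l)$, and $J_{\widetilde\kappa}(y^l)=A_l$. Moreover, $\widetilde f\to f$ in $\mathcal F$ as all $A_l\to J_\kappa(y^l)$. In particular, having all permitted Jacobian entries nonzero somewhere is an open dense condition in $\mathcal O$.

*Step 2: the span condition is open on compact sets.* Suppose $t\ge2$. Let $V$ be the space of matrices supported on the edges of $\overline\Gamma$ from $t-1$ to $t$. We may assume $V\ne0$, and write $\mathbb S$ for its unit sphere in the Frobenius norm. For a compact set $C\subset\mathbb R^N$, consider the condition
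$$\operatorname{span}\{J_\kappa(x)^\top M_{t-1}(\kappa(x),z):x\in\mathbb R^N\}=V\quad\text{for all }z\in C. \tag{4}$$
All these matrices lie in $V$. Define linear forms on $\mathfrak A_t$ by
$$\ell_{x,z,W}(A)=\langle W,A^\top M_{t-1}(\kappa(x),z)\rangle.$$
Condition (4) says that for each $(z,W)\in C\times\mathbb S$, some $x$ has $\ell_{x,z,W}(J_\kappa(x))\ne0$. By compactness, finitely many $x$ suffice with a uniform lower bound on the absolute value. Hence (4) is open in $f$.

*Step 3: density.* Fix $f$ and $(z,W)\in C\times\mathbb S$, and write $E_{a,b}=e_ae_b^\top$. Suppose $\ell_{x,z,W}$ were the zero form for every $x$. By edge-spanning, $W$ would be orthogonal to $E_{j_0,j}^\top E_{j_0,i}=E_{j,i}$ whenever $i\to j_0$ and $j_0\preceq j$. These matrices span $V$ by Lemma A.2(a), a contradiction. The form is therefore nonzero on a nonempty open set of $x$.

Put $q=N+\dim V$. Fix a countable dense subset of $\mathbb R^N$ whose points pairwise differ in every coordinate. By compactness, it contains points $y^1,\dots,y^m$ such that, for each $(z,W)\in C\times\mathbb S$, at least $q$ of the forms $\ell_{y^l,z,W}$ are nonzero.

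Call $(A_1,\dots,A_m)\in\mathfrak A_t^m$ *bad* if some such $(z,W)$ satisfies $\ell_{y^l,z,W}(A_l)=0$ for all $l$. For $L\subseteq[m]$ with $|L|=q$, consider
$$\{(z,W,A_1,\dots,A_m)\in\mathbb R^N\times\mathbb S\times\mathfrak A_t^m:\ \ell_{y^l,z,W}\ne0,\ \ell_{y^l,z,W}(A_l)=0\ \text{ for }l\in L\}.$$
The $q$ equations have independent derivatives in the variables $A_l$. This set is therefore a manifold of dimension $\dim\mathfrak A_t^m-1$, and its projection to $\mathfrak A_t^m$ has measure zero. Finitely many such projections cover the bad tuples. Choose a tuple that is not bad arbitrarily near $(J_\kappa(y^l))_l$ and apply (3). The values $\kappa(y^l)$ are unchanged, so the perturbed map satisfies (4).

*Step 4: conclusion.* For $t<T$, the transposed argument applies to $M_t(z,\kappa(x))J_\kappa(x)$, using the other characterization in Lemma A.2(a). Let $C$ run through the closed balls of integer radius about the origin. Baire's theorem gives one $\kappa_t$ satisfying both span conditions for all $z$, with all permitted entries nonzero somewhere. Make this choice at every time.

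In (1), fixing one argument of $\widehat M_t$ fixes one Jacobian factor. Multiplication by that factor is an automorphism of the space of matrices supported on the corresponding edges of $\overline\Gamma$. The values of $\widehat M_t$ therefore span this space with either argument fixed. With Lemma A.3, the new model has structure $\overline\Gamma$ and is edge-spanning. ∎

*Proof of Corollary 3.3.* Both parts follow from Theorems 3.1 and 3.2, provided that every structure has an edge-spanning model. Take $Z_1\sim\mathcal N(0,I)$ and
$$g_t^{(k)}(z)=\big(\mathbf 1\{i\in\mathcal S_{t,k}^{\mathbb A}\}z_i\big)_{i\in[N]}. \tag{5}$$
Assign distinct positive integers $n_e$ to the edges of each transition, and set
$$p(z'\mid z)\propto\exp\Big(-\tfrac12\|z'\|^2+\sum_{e:\,i\to j}\sin\big(n_e(z_j'+z_i)\big)\Big).$$
The edge entries of the cross-Hessian are $-n_e^2\sin(n_e(z_j'+z_i))$, and the other entries vanish. Fix either argument and restrict the other to $(s,\dots,s)$. The edge entries have distinct frequencies in $s$, so they are linearly independent functions. This is equivalent to the span condition. ∎

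### A.4 Proof of Theorem 3.4

If $i$ is a receiver and $i\preceq a$, then $a\preceq i$. Otherwise the admissible set $\mathcal S_t^{\mathbb B}\setminus{\uparrow}a$ would contain $i$ but not $a$. Thus every class $R$ of receivers is an up-set. By Lemma A.2(a), each of its members has parent set $\mathrm{Pa}(R)$ in $\overline\Gamma$, and $\mathrm{Pa}(R)$ is an up-set.

**The first model.** Let $m_{j,i}=1$ if the injection for the class of $j$ sends $i$ to $j$, and let $m_{j,i}=0$ otherwise. Use the observations (5), take $Z_1\sim\mathcal N(0,I)$, and set $Z_{t+1}=\mu(Z_t)+\epsilon_{t+1}$ with standard Gaussian noise. Suppressing the time index,
$$\mu_j(z)=\sum_{i\in\mathrm{Pa}(j)}\Big(m_{j,i}z_i+\frac{\sin(jz_i)}{2Nj}\Big).$$
On edges, $[M_t]_{j,i}=m_{j,i}+\cos(jz_i)/(2N)$. The block $[M_t]_{R,\mathrm{Pa}(R)}$ contains a square submatrix that differs from the identity by at most $1/2$ in operator norm. It has full column rank everywhere. Every down-set is a union of classes, so Definition 2.4(ii) follows. The nonzero entries in any one column have distinct frequencies, which gives (iii). The model is spanning.

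**The second model.** For each class $R$, choose $O_R\in SO(|R|)$ and a skew-symmetric matrix $L_R$, nonzero if $|R|\ge2$. Let $\theta_R(x)$ be the sum of the coordinates strictly above $R$ in the role order. Define
$$\kappa_t(x)_R=\exp\big(\theta_R(x)L_R\big)O_Rx_R.$$
This map is triangular and can be inverted smoothly, starting with the maximal classes. It has Jacobian determinant 1 and preserves the norm of each class. On receiver classes, $\theta_R=0$. The transformed transition is therefore Gaussian with identity covariance. Its mean is $O_R^\top\mu_R(\kappa_t(x))$ on receiver classes and zero on sources, so its noise is independent.

Choose the rotations in order of time. At $x=0$, $D_t$ is block diagonal with invertible blocks. For a receiver class $R$ at time $t+1$, we then have
$$[\widehat M_t]_{R,\mathrm{Pa}(R)}=O_R^\top H,$$
where $H$ has full column rank and is determined by earlier choices. For almost every $O_R$, all entries of both $O_R$ and $O_R^\top H$ are nonzero. For source classes, also choose $O_R$ with no zero entry. All edges of $\overline\Gamma$ now occur, and Lemma A.3 shows that the second model is spanning.

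Suppose $S$ matches $\widehat S$. The entries of $D_t(0)$ show that $\widehat S$ contains every class meeting $S$. Hence $\widehat S=S$ is a union of classes. If $R\subseteq S$ and $a$ is strictly above $R$, then $R$ consists of sources and $|R|\ge2$. Consequently
$$\partial\kappa_t(x)_R/\partial x_a=L_R\kappa_t(x)_R\not\equiv0,$$
so $a\in\widehat S=S$. Thus $S$ is admissible. ∎

### A.5 Proofs of Proposition 4.1 and Corollary 4.2

The role order satisfies condition 1 by R1. It satisfies conditions 2 and 3 because $\mathrm{Pa}({\downarrow}j)$ and $\mathrm{Ch}({\downarrow}j)$ are up-sets. Condition 4 was shown at the start of A.4.

Conversely, let $\sqsubseteq$ satisfy the conditions. We show by induction that admissible sets are upward closed under $\sqsubseteq$. This is clear for R1 and R2. Suppose $i\sqsubseteq a$ and $i$ has a child $j$ outside $\mathcal S^\varphi$. Then $a$ has a child $b\sqsubseteq j$, which is outside $\mathcal S^\varphi$ by induction. The same argument applies to parents, proving the step for R3. If $i$ is a receiver outside $\mathcal S^\varphi$, then $a$ is a receiver by condition 3 and is outside $\mathcal S^\varphi$ by condition 4. This handles R4. Hence $\sqsubseteq$ is contained in $\preceq$. ∎

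*Proof of Corollary 4.2.* Start with the partition by group pattern, and repeatedly split classes according to the classes in which their members have parents and children. After at most $N-1$ rounds, this gives the coarsest regular equivalence respecting groups. At times $t\ge2$, all latents are receivers, so admissible sets form a Boolean algebra. Induction using R3 shows that the classes after $d$ rounds are admissible for $d+2\le t\le T-d$. Conversely, the parents and children of a union of classes of a regular equivalence are again unions of classes. No query can therefore split a final class. ∎

### A.6 Proofs of Theorem 3.5 and Corollary 3.6

**Sufficiency.** Given an equivalent pair, form the disjoint union $\Gamma\sqcup\widehat\Gamma$, in which queries are evaluated separately on the two parts. Under the condition in (a), $\psi$ agrees at time $t$ with a single admissible query on this union. Theorem 3.1 applied to that query proves the claim. For (b), Theorem 3.1 shows that $i$ and $\sigma_t(i)$ satisfy the same admissible queries. They lie in one recursive class of the union, so they agree on $\psi$.

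**Necessity.** Take a structure violating the relevant condition. For $s=1,\dots,T$ in turn, replace every latent at time $s$ by $r_s\ge2$ copies, where $r_s$ is at least the current number of latents at time $s-1$. Copies inherit their groups and are adjacent whenever their originals are. Then add at least two isolated latents in group 1 at each time, so that all times have the same dimension.

By induction on queries, a copy satisfies exactly the queries satisfied by its original. The violation therefore persists. Every class now has at least two members. Each parent of a receiver class $R$ at time $s$ has at least $r_s\ge|\mathrm{Pa}(R)|$ children in $R$, so the required injection can be chosen greedily. The new structure is thick.

Apply Theorem 3.4. If $\mathcal S_t^\psi$ is inadmissible, it matches nothing, which proves (a). For (b), $\widehat{\mathcal S}_t^\psi$ is a union of classes by Lemma A.2(c). Every supported permutation maps each class to itself, by Theorem 3.1 and Lemma A.2(b). It cannot map a set that splits a class onto $\widehat{\mathcal S}_t^\psi$. ∎

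*Proof of Corollary 3.6.* By R2 and R4, the receivers with a given signature $s$ are selected by an admissible query $\rho_s$. This proves (a).

Sources have no parents, so $\mathrm{Pa}(\varphi)$ and $\mathrm{Pa}((\mathbb B\setminus\varphi)^c)$ always have the same value. It follows that
$$\mathrm{Pa}\big(\rho_{s_1}\cap\mathrm{Pa}(\rho_{s_2}\cap\cdots\cap\mathrm{Pa}(\rho_{s_m}))\big)$$
is equivalent to an admissible query. It selects the starting points of paths whose subsequent signatures are $s_1,\dots,s_m$. The signature of the starting point is also preserved, which proves (b).

For (c), take $N=2$ and give all latents the same groups. Write $r=(t-1,1)$ and $s=(t-1,2)$, and use only the edges
$$(t-2,1)\to r,\qquad r\to(t,1),\qquad s\to(t,1),\qquad s\to(t,2).$$
The identity relation, together with $s\sqsubseteq r$ and both ordered pairs of distinct latents at time $t$, satisfies Proposition 4.1. Thus $(t,1)$ and $(t,2)$ lie in one class. The query $\mathrm{Ch}(\mathbb B)$ selects latents of age at least two, and contains only the first. Theorem 3.5(b) applies. ∎

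### A.7 Proof of Proposition 5.1

Let $u=Z_1\sim\mathcal N(0,I_3)$, and put
$$a=e^{u_2+u_1^2},\qquad b=e^{u_3+u_1^2},\qquad c=e^{u_1}.$$
Given $u$, let $V_1,V_2$ be independent gamma variables with shapes $a,b$ and common rate $c$. Define $w=Z_2$ by $\sinh w_1=\log V_1$ and $w_2=\log V_2$, with $w_3$ an independent standard Gaussian. Group 1 observes $u_1$ at time 1 and $w_3$ at time 2. Group 2 observes the whole state. Then
$$M_1=\begin{pmatrix}(2u_1a-ce^{\sinh w_1})\cosh w_1&a\cosh w_1&0\\2u_1b-ce^{w_2}&0&b\\0&0&0\end{pmatrix}.$$
The functions $u_1a,a,u_1b,b,c$ of $u$ are linearly independent. So are the functions $e^{\sinh w_1}\cosh w_1,\cosh w_1,e^{w_2},1$ of $w$. The four nonzero entries are therefore linearly independent with either argument fixed, and the model is edge-spanning.

For the second model, use the diffeomorphisms
$$\widehat u=\big(u_1,\log(a+b),\log(a/b)\big),\qquad \widehat w=\big(\operatorname{arsinh}\log(V_1+V_2),\log(V_1/V_2),w_3\big).$$
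Given $u$, the sum $V_1+V_2$ is gamma with shape $a+b$ and rate $c$, and $V_1/(V_1+V_2)$ is an independent beta variable with parameters $a,b$. Thus this model also has independent noise. Let $\pi$ be the logistic function and $s=e^{\widehat u_2}$. Up to terms involving only one time, its log transition density is
$$s\sinh\widehat w_1-ce^{\sinh\widehat w_1}+s\pi(\widehat u_3)\widehat w_2-s\log(1+e^{\widehat w_2}).$$
Hence
$$\widehat M_1=\begin{pmatrix}-ce^{\sinh\widehat w_1}\cosh\widehat w_1&s\cosh\widehat w_1&0\\0&s\big(\pi(\widehat u_3)-\pi(\widehat w_2)\big)&s\pi'(\widehat u_3)\\0&0&0\end{pmatrix}.$$
The functions $c,s,s\pi(\widehat u_3),s\pi'(\widehat u_3)$ are linearly independent, as are $e^{\sinh\widehat w_1}\cosh\widehat w_1,\cosh\widehat w_1,\pi(\widehat w_2),1$. Group 1 still observes one coordinate, and group 2 has a nonsingular Jacobian. This model is edge-spanning as well. Both models have four edges, but the first columns of their cross-Hessians have two nonzero entries and one, respectively. ∎

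## B Related Work

**Structural roles and observation structure.** The closest work is Li, Zhang, and Zheng (2026). We take from it the grouped setting, the span conditions, the identities (1), and alignment by a supported permutation. Their identified supports are $\mathbb A_k$ and the case $\varphi=\emptyset$ of R3. Block identification follows von Kügelgen et al. (2021). Yao et al. (2024) develop an identifiability algebra for multiple views, including complements under independence assumptions. Rules R2 and R4 are its counterparts here, with R4 requiring only independence given the past. Gao and Sick (2026) determine the exact ambiguity for additive conditionally Gaussian noise and known visibility patterns. Their separation of nested patterns by uncorrelated innovations is a linear relative of R4. Li, Kaba, and Ravanbakhsh (2025) identify a quotient of a causal graph from counterfactual pairs.

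**Temporal structure.** Yao et al. (2022), Z. Li et al. (2025), and Yamada et al. (2026) identify individual latents using variation in second derivatives with respect to the current state. The last two also use sparse graphs. Lachapelle et al. (2026) use the cross-Hessian transformation rule together with edge minimality. These assumptions differ from ours, and Theorem 3.2 does not conflict with their conclusions, since the role closure may have more edges than the true graph. The rotations in A.4 belong to the tradition of measure-preserving counterexamples of Hyvärinen and Pajunen (1999). The gamma–beta independence in A.7 is classical (Lukacs, 1955).

**Roles in observed networks.** Regular equivalence is due to White and Reitz (1983), and Marx and Masuch (2003) explain its modal characterization. Simulation orders for languages with restricted negation appear in Kurtonina and de Rijke (1997), and their computation by refinement is standard (Henzinger et al., 1995). Proposition 4.1 adapts these ideas to an order that reverses across every edge. In that literature the graph is given, whereas Theorems 3.1–3.5 determine which of its distinctions survive an unknown nonlinear observation map.
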